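# A single witness for the shallow-depth separation between unitary and channel quantum generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow local circuit acting on a product state has independent outputs at distant sites. Majumder, Krumm, Poulsen Nautrup and Briegel recently showed that one shared random bit, controlling two Pauli gates, yields distributions at constant total variation distance from the output of every such circuit. Here we give a short, self-contained proof of their theorem. It evaluates one test function, a product of two spins, with the first centered under the channel model and the second under its unitary competitor. Exact and approximate separation then follow from the same identity. The constant in the bound improves from $1/6$ to $1/4$, which is optimal, and four single-qubit rotations suffice for an explicit separating model.

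## I. Introduction

A quantum circuit Born machine generates bit strings by measuring the output of a parametrized circuit [1]. On hardware with short coherence times and local couplings, that circuit has little time to spread information. The distributions it can represent are therefore constrained by the finite speed at which correlations form [2, 3].

Classical randomness can relax such constraints [4]. Majumder, Krumm, Poulsen Nautrup and Briegel [5] considered a pair of distant Pauli gates that are jointly applied or omitted according to a random bit. They proved that a unitary nearest-neighbor circuit can need depth linear in the distance between these gates to reproduce the resulting distribution, even approximately.

Their proof uses seven preparatory lemmas. It passes to two-site marginals, computes a covariance, and shows that covariance is Lipschitz in total variation. Because covariance is nonlinear in the distribution, the last step controls three moments separately. An example satisfying the hypotheses is then obtained by propagating Pauli operators through a cluster-state circuit. This raises a question:

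*Can the whole separation be read off from a single expectation value?*

We show that it can, provided that the observable may depend on the competitor. Centering one of its two factors under the competitor makes its mean vanish there. Centering the other under the channel model makes its mean in that model independent of the competitor. We keep the light-cone argument of Ref. [5], and prove it below. The marginal distributions, the continuity estimate for covariance, the separate argument for exact representability and the cluster-state calculation are no longer needed.

Section II defines the models, Sec. III states the results, Sec. IV concludes, and Sec. V discusses related work. Appendices A and B contain the formal theorem and its complete proof.

## II. Methods

### A. Brickwall unitary circuit

We use the setting of Ref. [5]. An open chain of $N$ qubits starts in a product state $\rho_{\rm in}=\bigotimes_j\rho_j$, whose factors may be mixed. We write $r_j\in[0,1]$ for the length of the Bloch vector of $\rho_j$, and $\operatorname{dist}(a,b)=|a-b|$.

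A circuit of depth $D$ has the form $U(\boldsymbol\theta)=U_D\cdots U_1$. Each layer applies arbitrary two-qubit gates on the even bonds and then on the odd bonds. Single-qubit gates can be absorbed into these. We denote by $\mathcal P_{\rm unit}(D)$ the set of all resulting Born distributions

$$
P_U(x)=\langle x|U\rho_{\rm in}U^\dagger|x\rangle,\qquad x\in\{0,1\}^N .
$$

### B. Brickwall channel circuit

**Definition 1** (Minimal correlated channel model [5]). Fix distinct sites $a,b$, Pauli operators $\sigma_a,\sigma_b\in\{X,Z\}$ on these sites, and a slot $1\le l<D$. The two branches of the model are

$$
U^{(s)}=U_D\cdots U_{l+1}\,(\sigma_a\otimes\sigma_b)^s\,U_l\cdots U_1,\qquad s\in\{0,1\}.
$$

Branch $1$ is run with probability $p$, so the output distribution is

$$
Q=(1-p)\,Q_0+p\,Q_1,\qquad Q_s:=P_{U^{(s)}} .
$$

As the gates and $p\in[0,1]$ vary, these distributions form the family $\mathcal P_{\rm ch}(D)$.

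## III. Results

Taking $p=0$ gives $\mathcal P_{\rm unit}(D)\subseteq\mathcal P_{\rm ch}(D)$. The separation theorem says that this inclusion is strict, with a gap that does not shrink as the system grows.

**Theorem 2** (*Informal*: channel–unitary separation). *Let $\operatorname{dist}(a,b)>8$, and suppose that neither $\rho_a$ nor $\rho_b$ is maximally mixed. There is a distribution $Q^\star\in\mathcal P_{\rm ch}(2)$ such that, for every $D_0<\operatorname{dist}(a,b)/4$,*

$$
\inf_{P\in\mathcal P_{\rm unit}(D_0)}\operatorname{TV}(Q^\star,P)\ \ge\ \frac{r_ar_b}{4}>0 .
$$

*For pure inputs the bound is $1/4$. If $\operatorname{dist}(a,b)=\Theta(N)$, a unitary model needs depth $\Omega(N)$ to represent $Q^\star$.*

The condition on the distance only says that the depth range $1<D<\operatorname{dist}(a,b)/4$ of Ref. [5] is nonempty. Some condition on the input is unavoidable, since both models send the maximally mixed $N$-qubit state to the uniform distribution. Ref. [5] assumes that the random bit changes the mean outcome at both sites, and verifies this in an example with pure inputs. Theorem 5 in Appendix B covers every product input and parameter choice satisfying that assumption.

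The geometry of the chain enters only through the size of its light cones.

**Corollary 3** (Finite-range circuits). *Consider an architecture on any graph in which each layer extends the support of an operator by distance at most $v$. The bound of Theorem 5(i) holds for channel and unitary depths below $\operatorname{dist}(a,b)/(2v)$, where $\operatorname{dist}$ is the graph distance. The example of Theorem 5(ii) is available whenever each layer can be set to any product of single-qubit gates.*

## IV. Conclusion

The separation of Ref. [5] follows from applying one factorization identity to three circuits: the two branches and the competitor. The resulting bound has the best possible constant, and the separating model needs no entangling gate. As in Ref. [5], the comparison is between two classes of quantum models and makes no claim of classical hardness.

## V. Related work

The models, the separation theorem and the role of the quantity $p(1-p)\Delta_a\Delta_b$ below are due to Ref. [5] (Theorem 4 and Appendix B there). That work builds on the measurement-based channel models of Ref. [4]. Lee and Kim [6] study the expressivity and trainability of mixtures of Born machines built from commuting gates.

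Proving lower bounds from light cones and distant correlations is an older method. Bravyi, Hastings and Verstraete [2] used it to show that preparing a GHZ state takes time linear in the diameter of the system; see also Nachtergaele, Ogata and Sims [3]. Lemma 4 is the standard circuit version of this principle.

Another route from covariance to total variation compares a distribution with the product of its marginals. For two spins, this distance is half the absolute covariance [7]. The triangle-inequality argument familiar from independence testing [8] passes to an arbitrary product distribution at the cost of a factor of three, which again gives $1/6$.

Our witness rests on the textbook fact that a covariance can be computed by centering just one of its two factors. Products of residuals are used in this spirit in statistics, for example in the generalised covariance measure of Shah and Peters [9]. The step taken here is to center the two factors under the two different distributions being compared.

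## Supplementary Materials

### Appendix A: Background and definitions

For distributions on $\{0,1\}^N$, write

$$
\langle f\rangle_P=\sum_xP(x)f(x),\qquad \operatorname{TV}(Q,P)=\frac12\sum_x|Q(x)-P(x)| .
$$

The spin $z_q=(-1)^{x_q}$ is the outcome of measuring $Z_q$. For the model of Definition 1, the local responses and their differences are

$$
m_q(s)=\langle z_q\rangle_{Q_s},\qquad \Delta_q=m_q(1)-m_q(0),\qquad q\in\{a,b\}.
$$

**Lemma 4** (Factorization). *Let $V$ be a brickwall circuit of depth $D<\operatorname{dist}(a,b)/4$, possibly with single-qubit gates inserted, and let $R=P_V$. For all real $\mu,\nu$,*

$$
\big\langle (z_a-\mu)(z_b-\nu)\big\rangle_R=\big(\langle z_a\rangle_R-\mu\big)\big(\langle z_b\rangle_R-\nu\big).
$$

*Proof.* Conjugation by each of the $2D$ sublayers extends the support of an operator by at most one site in each direction, and single-qubit gates do not extend it. Thus $A=V^\dagger(Z_a-\mu)V$ and $B=V^\dagger(Z_b-\nu)V$ are supported within distance $2D$ of $a$ and $b$, respectively. These supports are disjoint and $\rho_{\rm in}$ is a product state, so $\operatorname{Tr}[\rho_{\rm in}AB]=\operatorname{Tr}[\rho_{\rm in}A]\operatorname{Tr}[\rho_{\rm in}B]$. ∎

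### Appendix B: Proof of Theorem 2

**Theorem 5** (*Formal*: channel–unitary separation). *Consider the model of Definition 1, with any product input and any depth $1<D<\operatorname{dist}(a,b)/4$.*

*(i) For every choice of gates, every $p\in[0,1]$ and every $D_0<\operatorname{dist}(a,b)/4$, its output $Q$ satisfies*

$$
\inf_{P\in\mathcal P_{\rm unit}(D_0)}\operatorname{TV}(Q,P)\ \ge\ \frac14\,p(1-p)\,|\Delta_a\Delta_b| . \tag{B1}
$$

*In particular, if $0<p<1$ and $\Delta_a\Delta_b\neq0$, then $Q\notin\mathcal P_{\rm unit}(D_0)$, so a unitary model representing $Q$ has depth at least $\operatorname{dist}(a,b)/4$.*

*(ii) For every slot and every choice of $\sigma_a,\sigma_b$, the gates can be chosen so that $|\Delta_a|=2r_a$ and $|\Delta_b|=2r_b$.*

*Proof.* (i) Fix $P\in\mathcal P_{\rm unit}(D_0)$ and define the witness

$$
w=(z_a-\mu)(z_b-\nu),\qquad \mu=\langle z_a\rangle_Q,\qquad \nu=\langle z_b\rangle_P .
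$$

By Lemma 4 and the choice of $\nu$, we have $\langle w\rangle_P=0$. By the choice of $\mu$, we have $m_a(0)-\mu=-p\Delta_a$ and $m_a(1)-\mu=(1-p)\Delta_a$. Applying Lemma 4 to each branch therefore gives

$$
\begin{aligned}
\langle w\rangle_Q&=-(1-p)\,p\,\Delta_a\big(m_b(0)-\nu\big)+p\,(1-p)\,\Delta_a\big(m_b(1)-\nu\big)\\
&=p(1-p)\,\Delta_a\Delta_b .
\end{aligned}
$$

Since $|\mu|,|\nu|\le1$, we have $w\ge0$ when $z_a=z_b$, and $w\le0$ otherwise. Hence $w$ attains its maximum at an equal pair of spins and its minimum at an unequal pair. These two pairs differ by one spin flip, which changes one factor of $w$ by $2$ while the other has modulus at most $2$. So $\max w-\min w\le4$, and $|w-c|\le2$ for some constant $c$. It follows that

$$
p(1-p)|\Delta_a\Delta_b|=\big|\langle w\rangle_Q-\langle w\rangle_P\big|
=\Big|\sum_x\big(Q(x)-P(x)\big)\big(w(x)-c\big)\Big|\le4\operatorname{TV}(Q,P).
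$$

(ii) In the first layer, rotate the Bloch vectors of qubits $a$ and $b$ onto the positive $y$ axis. In the last layer, apply $R_x(\pi/2)=e^{-i\pi X/4}$ to both, which takes the $y$ axis to the $z$ axis. Set all other gates to the identity. Both $X$ and $Z$ reverse the $y$ axis, so $m_q(s)=(-1)^sr_q$ for $q\in\{a,b\}$. ∎

Theorem 2 follows by using the gates of (ii) in (i), with $D=2$ and $p=1/2$. Corollary 3 follows by replacing the radius $2D$ with $vD$ in the proof of Lemma 4.

**Remark 1** (The constant is optimal). Take the gates of (ii) with pure inputs, so that $|\Delta_a\Delta_b|=4$. The branch $Q_0$ lies in $\mathcal P_{\rm unit}(D)$, and $\operatorname{TV}(Q,Q_0)\le p$. If (B1) held with a constant $\kappa$ in place of $1/4$, then $4\kappa\,p(1-p)\le p$ for all $p\in(0,1)$. Letting $p\to0$ gives $\kappa\le1/4$.

**Remark 2** (Angle flips suffice). The learning model of Ref. [5] uses $R_x$, $R_z$ and $R_{zz}$ gates, inputs $R_x(\alpha)|0\rangle$, and $\sigma_a=\sigma_b=Z$. The example in (ii) belongs to this model, with first rotation $R_x(-\alpha-\pi/2)$. Its last rotation may be replaced by any $R_x(\varphi)$ with $\sin\varphi\ne0$, including a non-Clifford one, giving $m_q(s)=(-1)^s\sin\varphi$. We have $R_x(\varphi)Z^s=Z^sR_x((-1)^s\varphi)$, and a final $Z^s$ does not affect the measurement. The separation thus comes entirely from correlated angle flips and survives correction of the Pauli string at the output.
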